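# MASH: Minimax Use of Diagonal Curvature via Preconditioned Orthogonalization

Claude

*Autonomous unpublished manuscript*

## Abstract

MALT keeps only the diagonals of two curvature factors and uses them to precondition Muon. We ask what the best step is when an optimizer knows only these diagonals, and possibly a bound on the strength of the correlations they omit. For matrix quadratic regression we show that, up to a universal constant, the minimax step is the best of four explicit steps: a two-sided diagonally preconditioned Muon step, its two one-sided versions, and a diagonally scaled gradient step. The proof is a Grothendieck-type inequality with spectral constraints. For ordinary least squares with known feature norms, the one-sided step is exactly minimax. The optimal preconditioners cannot be read off from row and column norms of the gradient, but they can be tracked. We propose **MASH** (**M**uon with **A**daptive **SH**ares), which does so with at most one orthogonalization per step and $O(m+n)$ extra memory. Its stochastic non-convex rate depends on the dimension only through a logarithm in the lower-order term. In the same geometry, entrywise methods can need $\Omega(n/\log n)$ times as many steps on $n\times n$ matrices, and Muon and MALT can need $\Omega(n^2/\log n)$ times as many.

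## 1 Introduction

The optimizer affects both the number of steps and the memory needed to train a large model. Modelling the curvature of an $m\times n$ weight matrix by two dense factors takes $O(m^2+n^2)$ extra state. Adafactor [1] keeps only row and column statistics. Muon [2] keeps no curvature information and replaces the momentum by its polar factor.

MALT, introduced by Wu, Dong, Sun and Ma [3], combines the last two ideas. For a gradient or momentum $G$, its direction is

$$D=P\operatorname{Orth}(PGQ)\,Q. \tag{1}$$

Here $\operatorname{Orth}(X\Sigma Y^\top)=XY^\top$ for a reduced SVD. The diagonal matrices $P,Q$ are the $-1/8$ powers of running squared row and column norms of the gradient.

The derivation in [3] first whitens a quadratic model and then adds orthogonalization as a separate remedy. If the model were exact, a gradient step would already be optimal after whitening. A diagonal model is not exact, because it omits all correlations. This suggests a question:

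*If an optimizer knows only the diagonals of the two curvature factors, what is the best step it can take?*

We show that (1) is the right response to the missing correlations, with different preconditioners from those of MALT. Our contributions are as follows.

- We determine the minimax step among all matrices, up to a universal constant, for every level of correlation (Theorem 1). With no information about correlations, a step of the form (1) guarantees more than $31\%$ of the minimax decrease. For ordinary least squares it guarantees all of it.
- We show that the optimal weights can be tracked without an inner loop, by averaging each row's and column's share of the first-order decrease (Lemma 1). This gives MASH and its convergence guarantee (Theorem 2).
- We show that the ingredients are necessary. Dropping orthogonalization, dropping one side, or computing the weights from row and column norms costs a factor of order $n$ in the worst case (Theorem 3).

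## 2 Related Work

**Muon and its variants.** Muon is steepest descent in the spectral norm [4], and (1) with fixed $P,Q$ is steepest descent in a preconditioned spectral norm [5]. FISMO [6] and Mousse [7] use dense preconditioners. MuonEq [8] and the diagonal method of [9] use row and column scalings. Xu, Li and Lu [10] study $\ell_p\to\ell_q$ geometries and restrict attention to tractable cases with $p\le q$. Our tracking lemma covers all $p\ge2\ge q$.

**Factorization norms.** The weighted nuclear norms below and their dual factorizations are classical [11, 12, 13]. Iterative updates of the weights go back to Watson [14]. The one-sided multiplicative update appears in [15], and Rush [16] proved its global convergence. Zhao [17] proves $O(\log n/k)$ rates for a class of multiplicative methods by entropy arguments. These works treat a fixed problem, whereas our matrix changes at every step. Mixing with the uniform distribution is borrowed from expert tracking [18].

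**Most relevant work.** Su [19] and Du and Su [20] motivate orthogonalization through isotropy assumptions. Davis and Drusvyatskiy [21] give a criterion for a spectral step to beat a gradient step. We compare against all steps and assume no isotropy. Since one-step comparisons can mislead [22], we also prove iteration bounds. Our lower bound uses the constant-gradient device of Zhang and Lin [23], with different gradients and a different geometry.

## 3 Minimax Diagonally Preconditioned Muon

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_*$ for the nuclear norm. For a nonnegative vector $w$, the symbol $w^r$ denotes the diagonal matrix with entries $w_i^r$, and $w^0=I$.

### 3.1 Motivation

Consider the model problem of [3],

$$f(W)=\tfrac12\|AWB^\top-C\|_F^2,\qquad W\in\mathbb R^{m\times n}.$$

At a point with gradient $G$, the step $-\Delta$ decreases $f$ by $\langle G,\Delta\rangle-\frac12\|A\Delta B^\top\|_F^2$.

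Suppose the optimizer knows bounds $a_i^2$ and $b_j^2$ on the diagonals of $A^\top A$ and $B^\top B$. This is the information that MALT's statistics aim at: if the second moment of the stochastic gradient is the Kronecker product of these factors, its expected squared row and column norms are proportional to their diagonals. Replacing $W$ by $\operatorname{Diag}(a)W\operatorname{Diag}(b)$, we take $a=\mathbf 1$ and $b=\mathbf 1$ from now on.

We also allow a bound on the correlations. Fix $\lambda\in[1,m]$ and $\nu\in[1,n]$. Call $A$ and $B$, with any numbers of rows, *admissible* if

$$\|Ae_i\|\le1,\quad \|Be_j\|\le1\quad\text{for all }i,j,\qquad \|A\|^2\le\lambda,\quad \|B\|^2\le\nu .$$

The choice $(\lambda,\nu)=(m,n)$ gives no information beyond the diagonals. The choice $(1,1)$ says that the diagonal model bounds the curvature.

Define the norm $N(\Delta)=\sup\|A\Delta B^\top\|_F$ over admissible pairs, and let $N^\circ$ be its dual. The largest decrease that can be guaranteed is

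$$V(G)=\max_\Delta\ \inf_{A,B}\Big\{\langle G,\Delta\rangle-\tfrac12\|A\Delta B^\top\|_F^2\Big\}=\tfrac12N^\circ(G)^2 .$$

Observing $G$ does not restrict the adversary. Positive definite Gram matrices are dense among the admissible ones, and for these every $G$ is the gradient for some $C$.

### 3.2 The Minimax Step

For $\alpha,\beta\in[0,1]$ define the norm

$$\gamma_{\alpha,\beta}(G)=\max_{w,z}\|w^{\alpha/2}Gz^{\beta/2}\|_*,$$

where $w\in\mathbb R^m$ and $z\in\mathbb R^n$ are probability vectors. We consider directions $D=POQ$ in four *modes*.

| Mode $s$ | $P$ | $Q$ | $O$ | $\Gamma_s(G)=\max_{w,z}\langle G,D\rangle$ |
|---|---|---|---|---|
| 1 | $w^{1/2}$ | $z^{1/2}$ | $\operatorname{Orth}(PGQ)$ | $\gamma_{1,1}(G)$ |
| 2 | $w^{1/2}$ | $\nu^{-1/2}I$ | $\operatorname{Orth}(PGQ)$ | $\nu^{-1/2}\gamma_{1,0}(G)$ |
| 3 | $\lambda^{-1/2}I$ | $z^{1/2}$ | $\operatorname{Orth}(PGQ)$ | $\lambda^{-1/2}\gamma_{0,1}(G)$ |
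| 4 | $\lambda^{-1/2}I$ | $\nu^{-1/2}I$ | $G/\lVert G\rVert_F$ | $(\lambda\nu)^{-1/2}\lVert G\rVert_F$ |

Let $\Gamma=\max_s\Gamma_s$, and let $\Gamma^*$ be its dual norm.

**Theorem 1.** *Let $D$ be the direction of the best mode, with optimal weights. The step $\Delta=\Gamma(G)D$ decreases every admissible loss with gradient $G$ by at least $\frac12\Gamma(G)^2$. Moreover,*

$$\tfrac12\Gamma(G)^2\le V(G)\le\tfrac{c^2}2\,\Gamma(G)^2,$$

*where $c\le3\cdot10^4$ for all $m,n,\lambda,\nu$. In the following cases the constant is small.*

1. *If $(\lambda,\nu)=(m,n)$, then $\Gamma=\Gamma_1$ and $c\le K_G<1.783$, where $K_G$ is the real Grothendieck constant.*
2. *If $\nu=1$, then $c\le\sqrt2$.*
3. *If $(\lambda,\nu)=(m,1)$, then $\Gamma=\Gamma_2$ and $c=1$.*

Case 3 is ordinary least squares $\frac12\|AW-C\|_F^2$ with known feature norms. There, a diagonally preconditioned Muon step is exactly minimax. Cases 1–3 follow quickly from classical factorization theory. The main work is the general case, which extends Grothendieck's inequality to spectrally constrained factors. We have not optimized its constant.

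No mode can be omitted. Take $m=n$ and $\lambda=\nu=\sqrt n$, and consider the gradients $e_1e_1^\top$, $e_1\mathbf 1^\top$, $\mathbf 1e_1^\top$ and $\mathbf 1\mathbf 1^\top$. For these, modes 1, 2, 3 and 4 respectively have a value of $\Gamma_s^2$ at least $\sqrt n$ times that of every other mode.

### 3.3 Lightweight Tracking of the Preconditioners

Solving for the optimal weights at each step would be costly, so we track them. The *shares* $\rho,\rho'$ of a nonzero matrix $Z=X\Sigma Y^\top$ are the row and column sums of $Z\odot\operatorname{Orth}(Z)/\|Z\|_*$. Equivalently,

$$\rho_i=\frac{(X\Sigma X^\top)_{ii}}{\|Z\|_*},\qquad \rho'_j=\frac{(Y\Sigma Y^\top)_{jj}}{\|Z\|_*}.$$

They are probability vectors, which we take to be uniform when $Z=0$. If $Z=PMQ$ and $D=P\operatorname{Orth}(Z)Q$, then $Z\odot\operatorname{Orth}(Z)=M\odot D$. Thus $\rho_i$ is the fraction of $\langle M,D\rangle$ contributed by row $i$. We update the weights by

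$$w\leftarrow\tfrac13\big(w+\rho+\mathbf 1/m\big),\qquad z\leftarrow\tfrac13\big(z+\rho'+\mathbf 1/n\big). \tag{2}$$

**Algorithm 1: MASH Update**

**Require:** learning rate $\eta$, momentum $\mu\in[0,1)$, correlation levels $\lambda,\nu$.

**Initialize:** $W_0$ and $M_0=0$. Modes 1–3 each keep their own weights, initially uniform.

For $t=1,\dots,T$:

1. Compute a stochastic gradient $G_t$ at $W_{t-1}$ and set $M_t=\mu M_{t-1}+(1-\mu)G_t$.
2. In mode $s\equiv t\pmod 4$, form $D_t=POQ$ from $M_t$ and that mode's weights. Set $D_t=0$ if $M_t=0$.
3. Set $W_t=W_{t-1}-\eta D_t$.
4. If $s\ne4$, update that mode's weights by (2), using the shares of $PM_tQ$.

A step uses at most one orthogonalization, and the weights take $2(m+n)$ numbers. Throughout, put $\ell=\lceil\log_2(3\sqrt{mn})\rceil$.

**Lemma 1.** *Let $\gamma=\gamma_{\alpha,\beta}$ with $\alpha,\beta\in[0,1]$, and let $M_1,\dots,M_\ell$ be arbitrary matrices. Start from probability vectors $w_1\ge\mathbf 1/(3m)$ and $z_1\ge\mathbf 1/(3n)$. Obtain $w_{k+1},z_{k+1}$ by (2) from the shares of $Z_k=w_k^{\alpha/2}M_kz_k^{\beta/2}$. Then every matrix $F$ satisfies*

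$$\frac1\ell\sum_{k=1}^\ell\Big(\|Z_k\|_*+\gamma(M_k-F)\Big)\ge\frac{\gamma(F)}6 .$$

The inequality is linear and holds along every sample path, so dependence between the weights and the noise causes no difficulty.

### 3.4 Relation to Existing Optimizers

**Relation to Adafactor.** In the original coordinates, mode 4 divides $G_{ij}$ by $a_i^2b_j^2$ and rescales the result. It is a factored entrywise method. Uniform weights give

$$\frac{\Gamma_2(G)^2}{\Gamma_4(G)^2}\ge\frac{\lambda}{m}\cdot\frac{\|G\|_*^2}{\|G\|_F^2},$$

which recovers the criterion of [21]. Theorem 1 adds a converse: when modes 1–3 do not beat mode 4, no step beats it by more than a constant.

**Relation to MALT.** In the original coordinates, mode 1 is (1) with $P_{ii}=\sqrt{w_i}/a_i$ and $Q_{jj}=\sqrt{z_j}/b_j$. The preconditioner therefore has two parts. One whitens the known diagonals. The other allocates the step among rows and columns, and is updated from $M\odot D$ rather than from $G\odot G$.

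**Relation to operator-norm methods.** Let $1\le q\le2\le p\le\infty$, $\alpha=2/q-1$ and $\beta=1-2/p$. By Hölder's inequality, $w^{\alpha/2}Oz^{\beta/2}$ has $\ell_p\to\ell_q$ norm at most one when $\|O\|\le1$. Lemma 2 and inequality (4) below give

$$\max_{\|\Delta\|_{p\to q}\le1}\langle G,\Delta\rangle\le K_G\,\gamma_{\alpha,\beta}(G),$$

a form of Nesterov's relaxation [13]. Lemma 1 thus tracks steepest descent in each of these norms, within a constant factor, with one orthogonalization per step.

## 4 Convergence Analysis of MASH

**Assumption 1** (Lower boundedness). $f(W_0)-\inf f\le f_0$, where $0<f_0<\infty$.

**Assumption 2** (Smoothness). For some $L>0$ and all $W,W'$,

$$\Gamma\big(\nabla f(W)-\nabla f(W')\big)\le L\,\Gamma^*(W-W').$$

**Assumption 3** (Bounded variance). Given the past, $G_t$ has mean $\nabla f(W_{t-1})$ and $\mathbb E\|G_t-\nabla f(W_{t-1})\|_F^2\le\sigma^2$.

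Assumption 2 expresses the information model of Section 3.1. Suppose $f$ is $C^2$ and, at each $W$, the quantity $|\nabla^2f(W)[\Delta,\Delta]|$ is at most $L$ times an average of admissible forms $\|A\Delta B^\top\|_F^2$. The forms may change arbitrarily with $W$. Then $|\nabla^2f(W)[\Delta,\Delta']|\le LN(\Delta)N(\Delta')$. Theorem 1 gives $N\le\Gamma^*$, so the assumption holds.

**Theorem 2.** *Let Assumptions 1–3 hold and let $T$ be a multiple of $4\ell$. Set*

$$\theta=1-\mu=\min\Big\{1,\sqrt{\frac{Lf_0}{T\sigma^2}}\Big\},\qquad \eta=\sqrt{\frac{f_0}{LT(5\ell+2/\theta)}} .$$

*Then MASH satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\,\Gamma\big(\nabla f(W_{t-1})\big)\le184\Big(\frac{Lf_0\sigma^2}{T}\Big)^{1/4}+204\Big(\frac{\ell Lf_0}{T}\Big)^{1/2}.$$

The stationarity measure controls the minimax decrease $V$ and dominates every gradient entry. Reaching accuracy $\delta$ takes

$$O\big(Lf_0\sigma^2\delta^{-4}+Lf_0\delta^{-2}\log(2mn)\big)$$

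steps when $\delta^2\le Lf_0$. For $\lambda=\nu=1$ we have $\Gamma=\|\cdot\|_F$, and the leading term matches the lower bound of [24]. In that Euclidean setting, the bound for MALT in [3] carries a factor $n^{7/2}$ and inverse powers of the damping constant.

We next show what is lost by simpler methods. Consider deterministic iterations $W_t=W_{t-1}-\eta_tD_t$ with exact gradients. The step sizes $\eta_t\ge0$ may depend on all past values and gradients. The momentum $M_t$ may be any combination of the gradients seen so far with nonnegative coefficients, not all zero. Below, $P_t$ and $Q_t$ are nonnegative diagonal matrices. We distinguish four classes.

- **(a) Entrywise methods.** Each entry of $D_t$ is zero or has the sign of the same entry of $M_t$. This includes Adam and Adafactor.
- **(b) One-sided methods.** $D_t=P_t\operatorname{Orth}(P_tM_t)$ or $D_t=\operatorname{Orth}(M_tQ_t)Q_t$, with arbitrary $P_t,Q_t$.
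- **(c) Norm-based methods.** $D_t=P_t\operatorname{Orth}(P_tM_tQ_t)Q_t$, where $P_t,Q_t$ depend only on $t$ and on the row and column norms of the gradients seen so far.
- **(d) Muon, MALT and MALTER** [3], with any damping and any negative exponent in place of $-1/8$.

**Theorem 3.** *Let $m=n=\lambda=\nu\ge16$ be a power of two, and let $0<\delta^2\le Lf_0/18$. Fix a method as above and a horizon*

$$T\le\frac{nLf_0}{144\,\delta^2}\ \ \text{in classes (a)–(c)},\qquad T\le\frac{n^2Lf_0}{16\,\delta^2}\ \ \text{in class (d)}.$$

*There is a function satisfying Assumptions 1 and 2 on which $\Gamma(\nabla f(W_t))=\delta$ for all $0\le t\le T$.*

On the same class of functions, MASH reaches accuracy $\delta/2$ in $O(Lf_0\delta^{-2}\log n)$ steps.

## 5 Conclusion

Diagonal preconditioning and orthogonalization arise together from one problem: choosing a step when the diagonals of the curvature factors are known and their correlations are not. The minimax preconditioners differ from those of MALT, but they can be tracked at comparable cost.

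Our results concern worst cases and exact polar factors, so they do not contradict the empirical gains reported in [3]. We assume that $a,b,\lambda,\nu$ are given, and we have not tested MASH on networks. Estimating these quantities online and reducing the general constant in Theorem 1 remain open.

## A Proof of Theorem 1

We use Lemma 2, proved at the end of this appendix. We also use the bound

$$N^\circ(A^\top SB)\le\|S\|_F\qquad\text{for admissible }A,B, \tag{3}$$

which follows from $\langle A^\top SB,\Delta\rangle=\langle S,A\Delta B^\top\rangle$.

### A.1 The guarantee and the special cases

For admissible $A$ we have $\|Aw^{1/2}\|_F\le1$ and $\|\lambda^{-1/2}A\|\le1$, and similarly for $B$. So in every mode the three factors of $(AP)O(BQ)^\top$ have spectral norm at most one, and at least one has Frobenius norm at most one. Hence $N(D)\le1$. Since $\langle G,D\rangle=\Gamma(G)$ for the best direction, this proves the guarantee and $\Gamma\le N^\circ$. It remains to show $N^\circ\le c\,\Gamma$.

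**Case 1.** Grothendieck's inequality states that, for vectors $u_i,v_j$ of norm at most one,

$$\sum_{i,j}\Delta_{ij}\langle u_i,v_j\rangle\le K_G\max_{x\in\{\pm1\}^m,\ y\in\{\pm1\}^n}x^\top\Delta y, \tag{4}$$

with $K_G<1.783$ [11, 25]. The row vectors $x^\top,y^\top$ are admissible, so Lemma 2 gives $N^\circ\le K_G\Gamma_1$. Uniform weights on one or both sides show that $\Gamma_1\ge\Gamma_2,\Gamma_3,\Gamma_4$.

**Cases 2 and 3.** Let $\nu=1$. By Lemma 2, $G=U^\top V$, where the columns of $U$ have norm at most one and $\|V\|_F=\Gamma_2(G)$. If $\lambda=m$, then $U$ and $I$ are admissible, and (3) gives $N^\circ\le\Gamma_2$.

For general $\lambda$, write $U=X\Sigma Y^\top$. The matrix $A=\min(\Sigma,\sqrt\lambda)Y^\top$ is admissible, and $G=A^\top S$ with $S=\max(1,\Sigma/\sqrt\lambda)X^\top V$. Finally,

$$\|S\|_F^2\le\|V\|_F^2+\|G\|_F^2/\lambda\le2\Gamma(G)^2 .$$

### A.2 The general case

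Let $c=\sup_{G\ne0}N^\circ(G)/\Gamma(G)$, which is finite, and suppose $\Gamma(G)\le1$. We split $G$ into parts with bounded $N^\circ$ and a remainder with $\Gamma\le0.54$. Truncating Gaussians and absorbing the remainder follows a classical proof of (4) [26]. Controlling a spectral truncation by fourth moments is an idea from [27].

**Step 1: a common factorization.** Lemma 2 gives $G=U_1^\top V_1=U_2^\top V_2=U_3^\top V_3$. The columns of $U_1,V_1,U_2,V_3$ have norm at most one, while $\|V_2\|_F^2\le\nu$ and $\|U_3\|_F^2\le\lambda$. Put

$$H=I+U_1^\top U_1+U_2^\top U_2,\qquad K=I+V_1^\top V_1+V_3^\top V_3,\qquad S=H^{-1/2}GK^{-1/2}.$$

The diagonals of $H$ and $K$ are at most $3$. The matrices $U_1H^{-1/2}$, $U_2H^{-1/2}$, $V_1K^{-1/2}$ and $V_3K^{-1/2}$ are contractions. Together with $\Gamma_4(G)\le1$, this gives

$$\|S\|\le1,\quad \|H^{1/2}S\|_F^2\le\lambda,\quad \|SK^{1/2}\|_F^2\le\nu,\quad \|H^{1/2}SK^{1/2}\|_F^2\le\lambda\nu. \tag{5}$$

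**Step 2: large eigenvalues.** Express $S$ in eigenbases of $H$ and $K$, with eigenvalues $h_p$ and $k_q$. Let $S_{\rm lo}$ keep the entries with $h_p\le\lambda$ and $k_q\le\nu$. Put $G_{\rm lo}=H^{1/2}S_{\rm lo}K^{1/2}$ and $G_{\rm hi}=G-G_{\rm lo}$.

Let $\tilde H=\min(H,\lambda)$ and $\tilde K=\min(K,\nu)$, in the spectral sense. Then $G_{\rm hi}=\tilde H^{1/2}\tilde S\tilde K^{1/2}$, where (5) gives

$$\|\tilde S\|_F^2=\sum_{h_p>\lambda\ \text{or}\ k_q>\nu}S_{pq}^2\max\Big(1,\frac{h_p}\lambda\Big)\max\Big(1,\frac{k_q}\nu\Big)\le\sum_{p,q}S_{pq}^2\Big(\frac{h_p}\lambda+\frac{k_q}\nu+\frac{h_pk_q}{\lambda\nu}\Big)\le3 .$$

The matrices $(\tilde H/3)^{1/2}$ and $(\tilde K/3)^{1/2}$ are admissible. By (3), $N^\circ(G_{\rm hi})\le3\sqrt3$.

**Step 3: a Gaussian representation.** The matrix $S_{\rm lo}$ is a compression of $S$. Write its SVD as $\sum_ks_kx_ky_k^\top$ with $1\ge s_1\ge s_2\ge\dots>0$. Put $u_k=\tilde H^{1/2}x_k$ and $v_k=\tilde K^{1/2}y_k$. Then

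$$G_{\rm lo}=\sum_ks_ku_kv_k^\top,\qquad \sum_ku_ku_k^\top\preceq\tilde H,\qquad \sum_kv_kv_k^\top\preceq\tilde K .$$

Let $\omega_k=\|u_k\|^2/\lambda+\|v_k\|^2/\nu$. We have $\omega_k\le2$, and (5) gives $\sum_ks_k^2\omega_k\le2$.

Divide the indices into consecutive groups, closing a group as soon as its total $\omega$ reaches $1$. Every total is at most $3$, and all but possibly the last are at least $1$. Let $d_g$ be the largest $s_k$ in group $g$, and put $\Lambda=\operatorname{Diag}(d_g)$. For $g\ge2$, the number $d_g^2$ is at most the sum of $s_k^2\omega_k$ over group $g-1$. Hence $\|\Lambda\|_F^2\le3$.

Take independent standard Gaussians $\xi_k$. Define random matrices $A,B$ with rows

$$A_g=\frac1{\sqrt3}\sum_{k\in g}\xi_k\frac{s_k}{d_g}u_k^\top,\qquad B_g=\frac1{\sqrt3}\sum_{k\in g}\xi_kv_k^\top .$$

Then $G_{\rm lo}=3\,\mathbb E[A^\top\Lambda B]$. The rows of $A$ are independent centered Gaussians. Their covariances $H_g$ and the sum $\bar H=\sum_gH_g$ satisfy

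$$\operatorname{tr}H_g\le\lambda,\qquad \bar H\preceq\lambda I,\qquad \bar H_{ii}\le1 .$$

The Gaussian fourth-moment formula therefore gives

$$\begin{aligned}
\mathbb E\|Ae_i\|^4&\le3,\\
\mathbb E\big[A_{gi}^2\|Ae_i\|^2\big]&\le3(H_g)_{ii},\\
\mathbb E(A^\top A)^2&=\bar H^2+\sum_g\big(H_g^2+(\operatorname{tr}H_g)H_g\big)\preceq3\lambda\bar H,\\
\mathbb E\big[(AA^\top)^2\big]_{gg}&=\operatorname{tr}(H_g\bar H)+\operatorname{tr}H_g^2+(\operatorname{tr}H_g)^2\le3\lambda^2 .
\end{aligned}\tag{6}$$

The same statements hold for $B$, with $\nu$ in place of $\lambda$.

**Step 4: truncation.** Set $\tau=2400$ and $\varepsilon=\sqrt{6/\tau}=1/20$. Let $E$ be the diagonal projection onto the indices with $\|Ae_i\|^2\le\tau$. Let $\Pi$ be the spectral projection of $AA^\top$ onto $[0,\tau\lambda]$. Put $A'=\Pi AE$ and $A''=A-A'$. Then $A'/\sqrt\tau$ is always admissible.

Column $i$ of $A''$ is $Ae_i$ if $\|Ae_i\|^2>\tau$, and is $(I-\Pi)Ae_i$ otherwise. We also have

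$$I-\Pi\preceq\frac{AA^\top}{\tau\lambda},\qquad (I-\Pi)AA^\top\preceq\frac{(AA^\top)^2}{\tau\lambda}.$$

It follows that

$$\|A''e_i\|^2\le\frac{\|Ae_i\|^4}\tau+\frac{[(A^\top A)^2]_{ii}}{\tau\lambda},\qquad \|A''_g\|^2\le\sum_i\frac{A_{gi}^2\|Ae_i\|^2}\tau+\frac{[(AA^\top)^2]_{gg}}{\tau\lambda}.$$

For a random matrix $X$ of the shape of $A$, let $|X|$ be the least $x\ge0$ such that $\mathbb E\|Xe_i\|^2\le x^2$ for all $i$ and $\mathbb E\|X_g\|^2\le\lambda x^2$ for all $g$. This is a seminorm. By (6),

$$|A|\le1,\qquad |A''|\le\varepsilon,\qquad |A'|\le1+\varepsilon .$$

For a unit vector $y$, we have $\|A'y\|\le\|Ay\|+\sqrt{\tau\lambda}\,\|(I-E)y\|$. Markov's inequality and (6) give $\mathbb E\|(I-E)y\|^2\le3/\tau^2$. Hence $\mathbb E[A'^\top A']\preceq\lambda(1+\varepsilon)^2I$.

Define $B'$, $B''$ and the seminorm on the right side in the same way, using $\nu$.

**Step 5: the remainder.** Suppose $|X|\le x$ and $|Y|\le y$. Suppose also that $\mathbb E[X^\top X]\preceq\lambda x^2I$ or $\mathbb E[Y^\top Y]\preceq\nu y^2I$. We claim that

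$$\Gamma\big(\mathbb E[X^\top\Lambda Y]\big)\le\sqrt3\,xy. \tag{7}$$

Regard the columns of $X$ and $Y$ as elements of a Hilbert space of random vectors. We have $\|\Lambda\|\le1$, $\mathbb E\|\Lambda X\|_F^2\le3\lambda x^2$ and $\mathbb E\|\Lambda Y\|_F^2\le3\nu y^2$. So Lemma 2 gives (7) for $\Gamma_1,\Gamma_2,\Gamma_3$. For $\Gamma_4$, bound the Frobenius norm of the product by the operator norm of the factor with the extra hypothesis, times the Hilbert–Schmidt norm of the other factor multiplied by $\Lambda$.

Now write

$$G_{\rm lo}=3\,\mathbb E[A'^\top\Lambda B']+3\,\mathbb E[A''^\top\Lambda B]+3\,\mathbb E[A'^\top\Lambda B''] .$$

By (3), the first term has $N^\circ\le3\sqrt3\,\tau$. By (7), the sum of the other two has $\Gamma\le3\sqrt3\,\varepsilon(2+\varepsilon)<0.54$. Including $G_{\rm hi}$ and taking the supremum over $G$ yields

$$c\le3\sqrt3(1+\tau)+0.54\,c .$$

Therefore $c<3\cdot10^4$. ∎

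**Lemma 2** (classical; see [11, 12, 13]). *Over all factorizations $G_{ij}=\langle u_i,v_j\rangle$ in a Hilbert space,*

$$\gamma_{\alpha,\beta}(G)=\min\ \big\|(\|u_i\|)_i\big\|_{2/(1-\alpha)}\ \big\|(\|v_j\|)_j\big\|_{2/(1-\beta)},$$

*where $2/0=\infty$. The minimum is attained in dimension at most $\min(m,n)$.*

*Proof.* The inequality $\le$ follows from $\|U^\top V\|_*\le\|U\|_F\|V\|_F$ and Hölder's inequality.

For the converse, let $G\ne0$ and $\epsilon>0$. Maximize

$$\log\|Z\|_*+\epsilon\sum_i\log w_i+\epsilon\sum_j\log z_j,\qquad Z=w^{\alpha/2}Gz^{\beta/2}.$$

A maximizer has positive weights. It also maximizes, locally, the smooth minorant obtained by replacing $\|Z\|_*$ with $\langle O,Z\rangle$, where $O$ is frozen at the polar factor of the maximizer. Stationarity gives

$$\tfrac\alpha2\rho_i+\epsilon=\big(\tfrac\alpha2+m\epsilon\big)w_i .$$

Write $Z=X\Sigma Y^\top$, and take $U=\Sigma^{1/2}X^\top w^{-\alpha/2}$ and $V=\Sigma^{1/2}Y^\top z^{-\beta/2}$. Then $G=U^\top V$. If $\alpha>0$,

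$$\|u_i\|^2=\|Z\|_*\,\rho_iw_i^{-\alpha}\le\|Z\|_*(1+2m\epsilon/\alpha)\,w_i^{1-\alpha}.$$

If $\alpha=0$, then $\sum_i\|u_i\|^2=\|Z\|_*$. The same bounds hold for $V$. Let $\epsilon\to0$ and pass to a convergent subsequence. ∎

## B Proof of Theorem 2

Write $\nabla_t=\nabla f(W_{t-1})$, $\phi_t=\langle M_t,D_t\rangle\ge0$ and $e_t=\Gamma(M_t-\nabla_t)$. Bars denote averages over $t\le T$.

Every matrix $F$ satisfies $\langle F,D_t\rangle=\langle PFQ,O\rangle\le\Gamma(F)$, so $\Gamma^*(D_t)\le1$. Assumption 2 then gives

$$f(W_t)\le f(W_{t-1})-\eta(\phi_t-e_t)+\tfrac12L\eta^2 .$$

Summing, we obtain

$$\bar\phi\le\frac{f_0}{\eta T}+\bar e+\frac{L\eta}2. \tag{8}$$

Divide time into windows of $4\ell$ steps. Fix a time $r$ in a window $I$, and choose $s$ with $\Gamma(\nabla_r)=\Gamma_s(\nabla_r)$. Mode $s$ is used $\ell$ times in $I$. Apply Lemma 1 to those steps with $F=\nabla_r$, or the triangle inequality if $s=4$. The terms for the other steps are nonnegative, so

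$$\Gamma(\nabla_r)\le\frac{24}{|I|}\sum_{t\in I}\big(\phi_t+\Gamma(M_t-\nabla_r)\big).$$

Since $\Gamma(M_t-\nabla_r)\le e_t+4\ell L\eta$, averaging over $r$ and using (8) gives

$$\frac1T\sum_r\Gamma(\nabla_r)\le24\Big(\frac{f_0}{\eta T}+5\ell L\eta+2\bar e\Big). \tag{9}$$

We bound the momentum error as in [28]. Unrolling the recursion gives

$$M_t-\nabla_t=-\mu^t\nabla_1+\sum_{k=2}^t\mu^{t-k+1}(\nabla_{k-1}-\nabla_k)+\theta\sum_{k=1}^t\mu^{t-k}(G_k-\nabla_k).$$

Assumptions 1 and 2 give $\Gamma(\nabla_1)\le\sqrt{2Lf_0}$. Also $\Gamma\le\|\cdot\|_F$, the noise terms are orthogonal in $L^2$, and

$$\frac1T\sum_t\mu^t\le\min\Big\{1,\frac1{\theta T}\Big\}\le(\theta T)^{-1/2}.$$

Therefore

$$\mathbb E\bar e\le\sqrt{\frac{2Lf_0}{\theta T}}+\frac{L\eta}\theta+\sigma\sqrt\theta .$$

With the stated $\eta$, the expectation of (9) is at most

$$24\Big(2\sqrt{\frac{5\ell Lf_0}T}+4\sqrt{\frac{2Lf_0}{\theta T}}+2\sigma\sqrt\theta\Big).$$

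The choice of $\theta$ gives

$$\sigma\sqrt\theta\le\Big(\frac{Lf_0\sigma^2}T\Big)^{1/4},\qquad \sqrt{\frac{Lf_0}{\theta T}}\le\sqrt{\frac{Lf_0}T}+\Big(\frac{Lf_0\sigma^2}T\Big)^{1/4}.$$

Since $\ell\ge2$, the theorem follows. ∎

**Proof of Lemma 1.** Assume $F\ne0$. Let $(\hat w,\hat z)$ attain $\gamma(F)$, and put $\hat Z=\hat w^{\alpha/2}F\hat z^{\beta/2}$. We first show that all positive vectors $x,y$ satisfy

$$\|x^{\alpha/2}\hat Zy^{\beta/2}\|_*\ge\gamma(F)\prod_ix_i^{\alpha\hat w_i/2}\prod_jy_j^{\beta\hat z_j/2}. \tag{10}$$

The function $g(r)=\log\|x^{r\alpha/2}\hat Zy^{r\beta/2}\|_*$ is convex. To see this, fix $r$ and let $O$ be the polar factor at $r$. The entire function $\zeta\mapsto\operatorname{tr}(O^\top x^{\zeta\alpha/2}\hat Zy^{\zeta\beta/2})$ has modulus at most $e^{g(\operatorname{Re}\zeta)}$, with equality at $\zeta=r$. The three-lines theorem gives convexity.

By the definition of $\gamma$,

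$$g(r)\le\tilde g(r):=\log\gamma(F)+\frac\alpha2\log\sum_i\hat w_ix_i^r+\frac\beta2\log\sum_j\hat z_jy_j^r,$$

with equality at $r=0$. Hence, for $r>0$,

$$g(1)-g(0)\ge\frac{g(0)-g(-r)}r\ge\frac{\tilde g(0)-\tilde g(-r)}r .$$

Letting $r\downarrow0$ proves (10).

Apply (10) with the entrywise ratios $x=w_k/w_{k+1}$ and $y=z_k/z_{k+1}$. On its left side, split $F=M_k+(F-M_k)$. By (2), the entries of $x$ and $y$ are at most $3$. So the second part has nuclear norm at most $3\gamma(M_k-F)$.

The first part is $(\hat w/w_{k+1})^{\alpha/2}Z_k(\hat z/z_{k+1})^{\beta/2}$. Factor $Z_k=(X\Sigma^{1/2})(\Sigma^{1/2}Y^\top)$ and bound the nuclear norm by the product of two Frobenius norms. This gives

$$\|Z_k\|_*\Big(\sum_i\rho_i\Big(\frac{\hat w_i}{w_{k+1,i}}\Big)^{\alpha}\Big)^{1/2}\Big(\sum_j\rho'_j\Big(\frac{\hat z_j}{z_{k+1,j}}\Big)^{\beta}\Big)^{1/2}\le3\|Z_k\|_* .$$

The last inequality uses Jensen's inequality together with $\rho\le3w_{k+1}$ and $\rho'\le3z_{k+1}$.

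Multiply the resulting inequalities over $k$. The products on the right of (10) telescope. The initial weights are at least $1/(3m)$ and $1/(3n)$, and the final weights are at most one. Hence

$$\prod_{k=1}^\ell3\big(\|Z_k\|_*+\gamma(M_k-F)\big)\ge\frac{\gamma(F)^\ell}{3\sqrt{mn}}\ge\Big(\frac{\gamma(F)}2\Big)^\ell .$$

The arithmetic–geometric mean inequality completes the proof. ∎

## C Proof of Theorem 3

Here $\Gamma=\gamma_{1,1}$. It is at least the largest absolute entry and, by Lemma 2, at most the largest row norm. Let $J=\mathbf 1\mathbf 1^\top$, so that $\Gamma(J)=1$.

For each class we choose an entrywise nonnegative $G$ with $\Gamma(G)=1$, and give the method the constant gradient $\delta G$. Its directions $D_t$ will be entrywise nonnegative. Define

$$r_t=\frac{\langle G,D_t\rangle}{\langle J,D_t\rangle}\in[0,1],$$

with $r_t=0$ when $D_t=0$.

**Class (a).** Let $\mathsf H$ be a Hadamard matrix with entries $\pm1$. Then

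$$\Gamma(2J+\mathsf H)\ge\|\mathsf H\|_*/n-2\ge\sqrt n/2 .$$

Take $G$ proportional to $2J+\mathsf H$. Its entries lie in $(0,6/\sqrt n]$, so $r_t^2\le36/n$.

**Class (b).** Take $G=gg^\top$ with $g=(1,n^{-1/2},\dots,n^{-1/2})^\top$. Then $D_t$ is $xg^\top$ or $gx^\top$ for some $x\ge0$. Hence $r_t\le\|g\|^2/\|g\|_1\le2/\sqrt n$.

**Class (c).** Let $G^{ij}$ have entry $1$ at $(i,j)$, zeros elsewhere in row $i$ and column $j$, and $(n-1)^{-1/2}$ in all other positions. All its row and column norms equal one. Therefore $P_t,Q_t$ do not depend on $(i,j)$.

If either preconditioner is zero, then $r_t=0$. Otherwise, normalize their diagonals to unit vectors $p,q$, and put $\chi=\sqrt{(1-p_i^2)(1-q_j^2)}$. The preconditioned matrix is a direct sum of two blocks of rank at most one. So, whenever $D_t\ne0$,

$$r_t=\frac{p_iq_j+\chi/\sqrt{n-1}}{p_iq_j+\chi}.$$

Outside at most one row index and one column index, we have $p_i^2,q_j^2\le\frac12$, and then $r_t\le2p_iq_j+(n-1)^{-1/2}$. The mean of $r_t^2$ over $(i,j)$ is therefore at most

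$$\frac2n+\frac8{n^2}+\frac2{n-1}\le\frac5n .$$

Choose $(i,j)$ with $\sum_{t\le T}r_t^2\le5T/n$.

**Class (d).** Take $G=\operatorname{Diag}(1,1/n,\dots,1/n)$. Larger row and column norms receive smaller weights, so $D_t=\operatorname{Diag}(d,d',\dots,d')$ with $0\le d\le d'$. Hence $r_t\le2/n$. Norm grafting and the scalar of MALTER are absorbed into $\eta_t$.

In every class, the stated horizon gives

$$\sum_{t\le T}r_t^2\le\frac{Lf_0}{4\delta^2}. \tag{11}$$

**The loss.** We now construct a function with these gradients. Translate so that $W_0=0$, and put $y_t=-\langle J,W_t\rangle$. This sequence is nondecreasing. Define

$$h(y)=\int_0^y\min\Big\{\frac L2\operatorname{dist}\big(v,\{y_0,\dots,y_T\}\big),\,2\delta\Big\}\,dv,\qquad u(W)=\delta\langle G,W\rangle+h\big(-\langle J,W\rangle\big).$$

The value $u(W_t)$ depends only on the first $t$ steps. The construction can therefore be made inductively, reporting this value to the method. Since $h'(y_t)=0$, we have $\nabla u(W_t)=\delta G$.

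Let $s=y_t-y_{t-1}$. During step $t$, the linear part of $u$ falls by $r_t\delta s$. The function $h$ rises by $Ls^2/8$ if $s\le8\delta/L$, and by at least $\delta s$ otherwise. In both cases $u$ falls by at most $2r_t^2\delta^2/L$. By (11), $u(W_t)\ge-f_0/2$ for all $t\le T$.

Finally, let $f=\psi\circ u$, where $\psi(v)=v$ for $v\ge-f_0/2$. Let $\psi'$ rise linearly from $0$ to $1$ on $[-3f_0/2,-f_0/2]$ and vanish to the left of that interval. Then $f(W_0)=0$ and $f\ge-f_0$. At every iterate, $f$ has the value and gradient that were reported.

Everywhere $\Gamma(\nabla u)\le3\delta$, and $\nabla u$ is $L/2$-Lipschitz from $\Gamma^*$ to $\Gamma$. Hence $\nabla f$ is Lipschitz with constant at most $L/2+9\delta^2/f_0\le L$. Assumptions 1 and 2 hold, and $\Gamma(\nabla f(W_t))=\delta$ for all $t\le T$. ∎
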